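# Strongly stable stationary points of generalized equations with repeated constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized equations $Df(x)\in[\Theta(F(x))]^tDF(x)$ in $\mathbb R^n$, where the nonempty values of $\Theta$ are arbitrary cones containing the origin. They need not be closed, convex, or normal to any set. We ask which strongly stable solutions, in the sense of Kojima, remain strongly stable when the constraint $F$ is listed twice. Unless the solution is an inner stationary point or all nearby cones are trivial, it must be a strict local minimizer or maximizer of $f$ on the feasible set. Both exceptions occur. At a strongly stable solution that is not inner and has $Df\ne0$, we prove two further results. Uniform quadratic growth of $f$ or $-f$ is equivalent to the weak axiom of revealed preference, and strong stability with up to $n+1$ copies of the constraint implies it with any number of copies. For normal cones of closed convex sets, $\max\{2,n-1\}$ copies suffice at every stationary point, and this number is best possible.

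**Key words.** generalized equation, strong stability, repeated constraints, quadratic growth, revealed preference, Helly-type theorem

**MSC codes.** 90C31, 49K40, 49J53, 90C30

## 1. Introduction

The object of this paper is the generalized equation

$$\mathcal P^\Theta(f,F):\quad\text{find }x\in\mathbb R^n\text{ with }Df(x)\in[\Theta(F(x))]^tDF(x),\tag{1.1}$$

studied by Günzel, Hernández Escobar, and Rückmann [7]. Here $f\in\mathcal C^2(\mathbb R^n,\mathbb R)$, $F\in\mathcal C^2(\mathbb R^n,\mathbb R^m)$, and $\Theta:\mathbb R^m\rightrightarrows\mathbb R^m$. Our only standing assumption on $\Theta$ is

$$\lambda\Theta(y)\subset\Theta(y)\qquad\text{for all }\lambda\ge0,\ y\in\mathbb R^m.\tag{1.2}$$

Solutions of (1.1) are called *stationary*, and $x$ is *feasible* if $\Theta(F(x))\neq\emptyset$. A stationary point is *strongly stable* if it persists, locally uniquely and continuously, under $\mathcal C^2$-small perturbations of $(f,F)$.

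The format (1.1) contains the usual optimality conditions. In general, however, even a strongly stable solution has nothing to do with optimizing $f$.

*Example 1.1.* Let $n=m=2$, $F(x)=x$, and $f(x)=x_1+x_2+x_1^2$. Put $\Theta(y)=\{0\}$ for $y_2>0$, $\Theta(y)=\mathbb R_+(1,1)^t$ for $y_2=0$, and $\Theta(y)=\emptyset$ otherwise. Near the origin, stationarity for slightly perturbed data means $F_2(x)=0$ and $Df(x)=\mu(DF_1(x)+DF_2(x))$ with $\mu$ near $1$. This system is nonsingular in $(x,\mu)$, so the origin is strongly stable. It neither minimizes nor maximizes $f$ locally on the feasible set $\{x_2\ge0\}$.

In [7, Example 3.7], the constraint $x\ge0$ of a linear program is written twice, and the solution is still strongly stable. This suggests our question:

> Which strongly stable solutions of (1.1) remain strongly stable when the constraint is repeated?

Repeating the constraint $k$ times means replacing $F$ by $(F,\dots,F)$ and $\Theta$ by $\Theta\times\dots\times\Theta$. The feasible set is unchanged, but the copies can now be perturbed independently. This happens, for instance, when several samples of one uncertain constraint are imposed.

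We obtain three results. Following [7], call a stationary point *inner* if $Df(x)$ lies in the interior of the right-hand side of (1.1).

- If a point is strongly stable with one and with two copies, then it is inner, or all nearby cones are trivial, or it is a local minimizer or maximizer of $f$ with quadratic growth (Theorem 4.3). In particular, Example 1.1 loses its stability when the constraint is doubled.
- At a strongly stable point that is not inner and has $Df\ne0$, uniform quadratic growth of $f$ or $-f$ is equivalent to a condition that does not involve the values of $f$: solutions for two nearby constraints must coincide if each is feasible for the other constraint (Theorem 3.4).
- At such a point, stability with up to $n+1$ copies implies stability with any number (Theorem 3.6). If $\Theta=-N_C$ with $C$ closed and convex, the sharp number is $\max\{2,n-1\}$, with no restriction on the stationary point (Theorem 5.1 and Example 5.2).

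The closest earlier result is due to Kojima [10, Theorem 7.2]. For a standard nonlinear program satisfying the Mangasarian–Fromovitz condition but not linear independence, it shows that a strongly stable point is a local minimizer. Together with [8], this gives the conclusion of our first result for standard programs. For convex abstract constraints, Bonnans and Shapiro [3, section 5.1] relate strong stability to uniform quadratic growth at points assumed to be local minimizers. Recent work on Lipschitzian stability [2, 6, 11] likewise starts from normal cones or subdifferentials. Here no such structure is given, and the normality of the relevant vectors is a conclusion (Corollary 3.5). We know of no earlier result that derives extremality from stability for a general $\Theta$.

The condition in our second result is Samuelson's weak axiom of revealed preference [14]. In consumer theory it does not imply that a utility function is being maximized [5]; see [13] for the related question on convex feasible sets. We combine it with affine changes of variables, an idea familiar from Nash's bargaining theorem [12], although only changes near the identity are available to us. The passage from $n+1$ copies to arbitrarily many adapts a standard argument on support constraints [1, 4].

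Section 2 collects notation and auxiliary results. Section 3 treats points with $Df\ne0$. Section 4 treats $Df=0$ and completes the first result. Section 5 deals with convex abstract constraints.

## 2. Notation and auxiliary results

We write $B^n(x,\delta)$ for the closed Euclidean ball, $\nabla f=(Df)^t$, and $f_v=f+\langle v,\cdot\rangle$. Matrices carry the spectral norm. Put

$$\Gamma_F(x)=DF(x)^t\Theta(F(x)),\qquad M[F]=\{x\mid\Theta(F(x))\ne\emptyset\}.$$

For $\mathbf F=(F^1,\dots,F^k)$, the *$k$-fold problem* $P=(f,\mathbf F)$ has the feasible and stationary sets

$$M[\mathbf F]=\bigcap_jM[F^j],\qquad\Sigma(P)=\Big\{x\ \Big|\ \nabla f(x)\in\sum_j\Gamma_{F^j}(x)\Big\}.$$

It is again of the form (1.1). By (1.2), a stationary point remains stationary if we add constraints for which it is feasible.

Throughout, $\bar P=(\bar f,\bar F)$, $\bar x\in\Sigma(\bar P)$, and $\bar P^k=(\bar f,\bar F,\dots,\bar F)$ with $k$ copies. For $V\subset\mathbb R^n$, let $\|G\|^V$ be the supremum on $V$ of the absolute values of the components of $G$ and their partial derivatives up to order two.

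**Definition 2.1** (cf. [7, 10]). The point $\bar x$ is *strongly stable* for $\bar P$ if there is a ball $V=B^n(\bar x,\bar\delta)$ with the following property. For every $\delta\in(0,\bar\delta]$, each $P$ with $\|P-\bar P\|^V$ sufficiently small has exactly one stationary point $\hat x(P)$ in $V$, and $\|\hat x(P)-\bar x\|\le\delta$. We write $(\mathrm S_k)$ for the statement that $\bar x$ is strongly stable for $\bar P^k$.

A statement holds *locally* if, for some ball $V$ centered at $\bar x$, it holds for all points in $V$ and all objectives and constraints sufficiently close to $\bar f$ and $\bar F$ in $\|\cdot\|^V$.

We use two facts without further mention. First, the restriction of a $\mathcal C^2$ function $G$ to a closed ball $V$ has a $\mathcal C^2$ extension $\tilde G$ with $\|\tilde G\|^{\mathbb R^n}\le c_V\|G\|^V$, by reflection [9] and a cutoff. Hence the ball defining the seminorm is irrelevant as long as it contains the points under consideration, and $V$ may always be shrunk. Second, if $F$ is close to $\bar F$ and $\phi$ is an affine map close to the identity, then $F\circ\phi$ is close to $\bar F$ on a slightly smaller ball.

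Let $\operatorname{cl}\Theta$ be the mapping whose graph is the closure of the graph of $\Theta$. For mappings with closed graph, part (i) of the next lemma is in [7, Theorems 4.6 and 4.11].

**Lemma 2.2.** *Let $\bar x$ be strongly stable for $\bar P$. Let $W$ be an open neighborhood of $\bar P$ on which $\hat x(P)$ is defined and lies in $\operatorname{int}V$.*

(i) *The mapping $\hat x$ is continuous on $W$, and $\hat x(P)$ is strongly stable for each $P\in W$.*

(ii) *For $P\in W$, the point $\hat x(P)$ remains the only stationary point in $V$ when $\Theta$ is replaced by $\operatorname{cl}\Theta$.*

(iii) *The point $\bar x$ is inner if and only if $\hat x(\bar f_v,\bar F)=\bar x$ for all small $v$.*

*Proof.* (i) Suppose that $P^\nu\to P\in W$ and $\|\hat x(P^\nu)-\hat x(P)\|\ge\rho>0$. Let $\chi$ be smooth, zero near $\hat x(P)$, and one outside $B^n(\hat x(P),\rho/2)$. The problems $P+\chi\cdot(P^\nu-P)$ tend to $P$ and have two stationary points in $V$, a contradiction. The second assertion follows from continuity and uniqueness.

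(ii) Suppose that $x\in V\setminus\{\hat x(P)\}$ and $\nabla f(x)=DF(x)^t\theta$, where $(y^\nu,\theta^\nu)\to(F(x),\theta)$ and $\theta^\nu\in\Theta(y^\nu)$. Let $\chi$ be smooth, one near $x$, and zero near $\hat x(P)$. The data

$$f+\chi\cdot\langle DF(x)^t(\theta^\nu-\theta),\cdot-x\rangle,\qquad F+\chi\cdot(y^\nu-F(x))$$

tend to $P$. Both $x$ and $\hat x(P)$ are stationary for them with respect to $\Theta$, a contradiction.

(iii) Both conditions say that $\nabla\bar f(\bar x)+v\in\Gamma_{\bar F}(\bar x)$ for all small $v$. □

The lemma also applies to $\bar P^k$. Under $(\mathrm S_1)$ and $(\mathrm S_k)$, uniqueness gives $\hat x(\bar f_v,\bar F)=\hat x(\bar f_v,\bar F,\dots,\bar F)$ for small $v$. Thus $\bar x$ is inner for $\bar P$ exactly when it is inner for $\bar P^k$.

The next lemma produces the additional copies of the constraint used in our proofs.

**Lemma 2.3.** *Let $a,b,a',b',p,p'\in\mathbb R^n$ satisfy $a\ne b$, $p'\neq0$, and $\langle p,b-a\rangle=\langle p',b'-a'\rangle$. There is an affine map $\phi$ with $\phi(a)=a'$, $\phi(b)=b'$, $(D\phi)^tp'=p$, and*

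$$\|D\phi-I\|\le\frac{\|(b'-a')-(b-a)\|}{\|b-a\|}+\frac{\|p-p'\|}{\|p'\|}.$$

*If $p'\in\Gamma_F(a')$ and $b'\in M[F]$, then $p\in\Gamma_{F\circ\phi}(a)$ and $b\in M[F\circ\phi]$.*

*Proof.* Put $u=b-a$, $d=b'-a'-u$, and $w=p-p'$, so that $\langle p',d\rangle=\langle w,u\rangle$. The matrix

$$R=\frac{du^t}{\|u\|^2}+\frac{p'w^t}{\|p'\|^2}\Big(I-\frac{uu^t}{\|u\|^2}\Big)$$

satisfies $Ru=d$, $R^tp'=w$, and the stated bound. Take $\phi(x)=a'+(I+R)(x-a)$ and use $\Gamma_{F\circ\phi}(x)=(D\phi)^t\Gamma_F(\phi(x))$. □

**Lemma 2.4.** *Let $O\subset\mathbb R^n$ be open and convex, $\varphi\in\mathcal C^1(O)$, and $X=\nabla\varphi$. Put $\beta(v,v')=\langle v-v',X(v)-X(v')\rangle$. Assume that $\beta(v,v')=0$ implies*

$$X(v)=X(v')\quad\text{and}\quad\varphi(v)-\varphi(v')=\langle X(v),v-v'\rangle.$$

*Then $\varphi$ is convex or concave.*

*Proof.* Let $\psi$ be the restriction of $\varphi$ to a segment. If $\psi'(a)=\psi'(b)=c$ with $a<b$, the assumption gives $\int_a^b(\psi'-c)=0$. Then $\psi'\equiv c$ on $[a,b]$, since otherwise the same identity would hold on a maximal open subinterval where $\psi'-c$ has no zero. So the level sets of $\psi'$ are intervals, and $\psi'$ is monotone. It also follows that the fibers of $X$ are convex.

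We may assume that $X$ is not constant. Fix a fiber $Q$. For $v'\notin Q$, the function $\beta(\cdot,v')$ has no zero on $Q$, and hence has a constant sign $s_Q(v')$ there. Let $v',v''\notin Q$. If $[v',v'']$ misses $Q$, then $s_Q(v')=s_Q(v'')$ by continuity. If it meets $Q$, the same equality follows from monotonicity of $\psi'$ on this segment. Thus $s_Q$ is constant. Since $\beta$ is symmetric, all fibers have the same sign. Hence $\beta\ge0$ everywhere or $\beta\le0$ everywhere. □

The *generalized Mangasarian–Fromovitz constraint qualification* (GMFCQ) holds at $x$ for $\mathbf F$ if $\sum_jDF^j(x)^t\theta^j=0$ with $\theta^j\in\Theta(F^j(x))$ forces every $\theta^j$ to vanish. We need the following known facts.

**Theorem 2.5** (see [7, Theorem 3.25(i), Theorem 6.5, and Lemma 4.1]). *GMFCQ holds at a strongly stable point if the point is not inner. It also holds at every strongly stable point if $\Theta=-N_C$, where $N_C$ is the normal cone mapping of a closed convex set $C$. If $\Theta$ has closed graph, GMFCQ at a point implies GMFCQ at all nearby points.*

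## 3. Strong stability and repeated constraints

Throughout this section we assume $\nabla\bar f(\bar x)\ne0$.

**Definition 3.1.** The *weak axiom* $(\mathrm{WA}_k)$ holds if, locally, each $(k+1)$-fold problem has at most one feasible point that is stationary for some subproblem with $k$ of its constraints.

The *growth condition* $(\mathrm G_k)$ holds if there are $\sigma\in\{-1,1\}$ and $\gamma>0$ such that, locally, all $k$-fold problems satisfy

$$\sigma\big(f(\xi)-f(x)\big)\ge\gamma\|\xi-x\|^2\qquad\text{for }x\in\Sigma(f,\mathbf F),\ \xi\in M[\mathbf F].\tag{3.1}$$

Thus $(\mathrm{WA}_1)$ says that stationary points for $(f,F^1)$ and $(f,F^2)$ coincide if each is feasible for the other constraint. Clearly $(\mathrm S_{k+1})$ implies $(\mathrm{WA}_k)$.

The weak axiom prevents two scalar quantities from vanishing. The rest of the argument determines their signs.

**Lemma 3.2.** *Assume $(\mathrm{WA}_k)$. There is $\kappa>0$ such that the following hold locally for $k$-fold problems.*

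(i) *If $x\in\Sigma(f,\mathbf F)$, $x'\in\Sigma(f',\mathbf F)$, and $x\ne x'$, then*

$$\langle\nabla f(x')-\nabla f'(x'),x-x'\rangle\ne0.$$

(ii) *If $x\in\Sigma(f,\mathbf F)$, $\xi\in M[\mathbf F]\setminus\{x\}$, $z\in M[\bar F]$, and $\|(z-\bar x)-(x-\xi)\|\le\kappa\|x-\xi\|$, then*

$$\langle\nabla\bar f(\bar x),z-\bar x\rangle\ne\langle\nabla f(\xi),x-\xi\rangle.$$

*Proof.* (i) Put $w=\nabla f(x')-\nabla f'(x')$ and suppose that $\langle w,x-x'\rangle=0$. Write $\nabla f'(x')=\sum_jp_j$ with $p_j\in\Gamma_{F^j}(x')$. After renumbering, $\|p_k\|\ge\|\nabla f'(x')\|/k$, which is bounded away from zero.

Apply Lemma 2.3 with $a=a'=x'$, $b=b'=x$, $p'=p_k$, and $p=p_k+w$. Since $w$ is small, $F^{k+1}=F^k\circ\phi$ is close to $\bar F$. Both $x$ and $x'$ are feasible for $F^1,\dots,F^{k+1}$. For the objective $f$, the point $x$ is stationary when $F^{k+1}$ is omitted, and $x'$ is stationary when $F^k$ is omitted. This contradicts $(\mathrm{WA}_k)$.

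(ii) Suppose that equality holds. Apply Lemma 2.3 with

$$a=\xi,\quad b=x,\quad a'=\bar x,\quad b'=z,\quad p=\nabla f(\xi),\quad p'=\nabla\bar f(\bar x).$$

For small $\kappa$ and small neighborhoods, $F^{k+1}=\bar F\circ\phi$ is close to $\bar F$. Both points are feasible for all $k+1$ constraints. The point $x$ is stationary when $F^{k+1}$ is omitted, and $\xi$ is stationary when $F^1$ is omitted. This is again a contradiction. □

**Proposition 3.3.** *Assume $(\mathrm S_k)$ and $(\mathrm{WA}_k)$. There is an open ball $O$ centered at $0$ such that, for every $(f,\mathbf F)$ close to $\bar P^k$, the functions*

$$X(v)=\hat x(f_v,\mathbf F),\qquad\varphi(v)=f_v(X(v)),\qquad v\in O,$$

*have the following properties: $\nabla\varphi=X$, the function $\varphi$ is convex or concave, and*

$$\langle v-v',X(v)-X(v')\rangle\ne0\quad\text{whenever }X(v)\ne X(v').\tag{3.2}$$

*Proof.* Let $x=X(v)\ne x'=X(v')$. The point $x$ is stationary for $f_v+\frac t2\|\cdot-x\|^2$. By (1.2), $x'$ is stationary for $(1+s)f_{v'}$ when $s>-1$. For small $O$ and a fixed small $\eta>0$, Lemma 3.2(i) therefore gives

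$$\langle v-v',x-x'\rangle\ne t\|x-x'\|^2+s\langle\nabla f_{v'}(x'),x-x'\rangle\qquad(|s|,|t|\le\eta).$$

Consequently,

$$|\langle v-v',x-x'\rangle|>\eta\big(\|x-x'\|^2+|\langle\nabla f_{v'}(x'),x-x'\rangle|\big).$$

This proves (3.2) and $\|x-x'\|\le\|v-v'\|/\eta$. By Taylor's formula, it also gives

$$\varphi(v)-\varphi(v')-\langle x,v-v'\rangle=f_{v'}(x)-f_{v'}(x')=O(\|v-v'\|^2).$$

The left-hand side is zero when $x=x'$. Hence $\nabla\varphi=X$, and Lemma 2.4 applies. □

The proposition compares a stationary point only with stationary points of tilted problems. The next theorem extends the comparison to all nearby feasible points.

**Theorem 3.4.** *Assume $(\mathrm S_1)$ and $(\mathrm S_k)$, that $\nabla\bar f(\bar x)\ne0$, and that $\bar x$ is not inner. Then $(\mathrm{WA}_k)$ and $(\mathrm G_k)$ are equivalent.*

*Proof.* Assume $(\mathrm G_k)$. For two points as in the definition of $(\mathrm{WA}_k)$, apply (3.1) at each of them and add. The points coincide.

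Now assume $(\mathrm{WA}_k)$, and let $\bar x=0$.

*Step 1. Constants and sign.* Choose $0<r\le\min\{1,\kappa/2\}$ such that $B^n(0,r)\subset O$ and Lemma 3.2(ii) applies to $(f_v,\mathbf F)$ and $X(v)$ whenever $\|v\|\le r$ and $P=(f,\mathbf F)$ is close to $\bar P^k$. Let $L>0$ bound the Hessians of these objectives on a ball containing the points considered. Put $\alpha=r^2/50$. A bar on $X$ refers to $P=\bar P^k$.

Since $0$ is not inner, there is $v_0$ with $\|v_0\|\le\alpha/2$ and $x_0=\bar X(v_0)\ne0$. By (3.2), $\langle v_0,x_0\rangle\ne0$. Replacing $(\bar f,\Theta,v_0)$ by $(-\bar f,-\Theta,-v_0)$ if necessary, we may assume $\langle v_0,x_0\rangle<0$. By continuity, $\langle v_0,X(v_0)-X(0)\rangle<0$ for all $P$ close to $\bar P^k$. Thus $\varphi$ is concave for all these $P$. Put

$$e=x_0/\|x_0\|,\qquad\lambda_0=\alpha\min\{\|x_0\|,1/L\}.$$

For $\xi\in M[\mathbf F]$ near $0$, define

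$$g(v)=f_v(\xi)-\varphi(v).$$

This function is convex, with $\nabla g(v)=\xi-X(v)$. We will show that $g(0)\ge0$.

For $\lambda>0$, let $v(\lambda)$ minimize $g(v)+\frac\lambda2\|v+e\|^2$ on $B^n(0,r)$. The minimizer is unique and continuous in $\lambda$. Comparing two values of $\lambda$ shows that $\|v(\lambda)+e\|$ is nonincreasing. Moreover,

$$X(v(\lambda))-\xi=\lambda(e+v(\lambda))\qquad\text{if }\|v(\lambda)\|<r.\tag{3.3}$$

*Step 2. A comparison curve.* Write $\bar g$ and $\bar v=\bar v(\lambda)$ for the case $P=\bar P^k$, $\xi=0$, and let $0<\lambda\le\lambda_0$. Since $\bar g(0)=0$ and $\nabla\bar g(0)=0$, we have $\bar g\ge0$. Comparison with $v=0$ gives

$$\bar g(\bar v)\le\lambda/2,\qquad\|\bar v+e\|\le1.$$

The gradient inequality at $v_0$ gives $\bar g(\bar v)\ge-\langle x_0,\bar v-v_0\rangle$. Therefore

$$\tfrac12\|\bar v\|^2\le-\langle e,\bar v\rangle\le\|v_0\|+\frac\lambda{2\|x_0\|}\le\alpha.\tag{3.4}$$

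In particular, $\|\bar v\|\le r/5$. By (3.3),

$$z(\lambda):=\bar X(\bar v(\lambda))=\lambda(e+\bar v(\lambda))$$

is a continuous curve in $M[\bar F]\setminus\{0\}$ with $\|z(\lambda)\|\le\lambda$.

The inequality $\bar g(\bar v)\ge0$ and (3.4) give $\bar f(z(\lambda))-\bar f(0)\le-\langle\bar v,z(\lambda)\rangle\le\alpha\lambda$. By Taylor's formula and $L\lambda\le\alpha$,

$$\langle\nabla\bar f(0),z(\lambda)\rangle\le2\alpha\lambda.\tag{3.5}$$

*Step 3. Continuation in $\lambda$.* For general $(P,\xi)$, define the continuous function

$$\Psi(\lambda)=\langle\nabla\bar f(0),z(\lambda)\rangle-\langle\nabla f_{v(\lambda)}(\xi),X(v(\lambda))-\xi\rangle.$$

As $(P,\xi)\to(\bar P^k,0)$, Lemma 2.2(i) gives $X\to\bar X$ and $g\to\bar g$ uniformly on $B^n(0,r)$. Hence $v(\lambda_0)\to\bar v(\lambda_0)$ and

$$\Psi(\lambda_0)\to-\langle\bar v(\lambda_0),z(\lambda_0)\rangle.$$

This limit is positive by concavity and (3.2). In view of (3.4), all $(P,\xi)$ in a neighborhood of $(\bar P^k,0)$ satisfy

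$$\|v(\lambda_0)\|<r/2,\qquad\|v(\lambda_0)+e\|^2\ge1-3\alpha,\qquad\Psi(\lambda_0)>0.\tag{3.6}$$

Fix such a pair. Let $\Lambda\subset(0,\lambda_0]$ be the largest interval containing $\lambda_0$ on which $\|v(\lambda)\|\le r/2$. For $\lambda\in\Lambda$, write $v=v(\lambda)$ and $x=X(v)$. By (3.3),

$$\lambda/2\le\|x-\xi\|\le2\lambda,\qquad\|z(\lambda)-(x-\xi)\|\le r\lambda\le\kappa\|x-\xi\|.$$

Lemma 3.2(ii) shows that $\Psi$ has no zero on $\Lambda$, so it is positive there. By (3.5) and Taylor's formula,

$$g(v)=f_v(\xi)-f_v(x)\ge-2\alpha\lambda-2L\lambda^2\ge-4\alpha\lambda.$$

Convexity of $g$, (3.3), (3.6), and the monotonicity of $\|v(\lambda)+e\|$ now yield

$$\begin{aligned}g(0)&\ge g(v)+\lambda\langle e+v,v\rangle\\&=g(v)+\tfrac\lambda2\big(\|v+e\|^2-1+\|v\|^2\big)\ge\lambda\big(\tfrac12\|v\|^2-6\alpha\big).\end{aligned}$$

If $\Lambda=(0,\lambda_0]$, let $\lambda\to0$. Otherwise $\|v\|=r/2$ at the left endpoint of $\Lambda$, and $r^2/8>6\alpha$. In both cases $g(0)\ge0$.

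*Step 4. Growth.* We have proved that, locally, $f(\xi)\ge f(\hat x(P))$ for all $\xi\in M[\mathbf F]$. Apply this to $f-\gamma\|\cdot-\hat x(P)\|^2$ with a fixed small $\gamma>0$. The stationary point is unchanged, and (3.1) follows. □

**Corollary 3.5.** *Assume $(\mathrm S_1)$ and $(\mathrm S_2)$, that $\nabla\bar f(\bar x)\ne0$, and that $\bar x$ is not inner. Then $(\mathrm G_1)$ holds. Moreover, there is $c>0$ such that, locally, every $p\in\Gamma_F(x)$ close to $\nabla\bar f(\bar x)$ satisfies*

$$\sigma\langle p,\xi-x\rangle\ge-c\|\xi-x\|^2\qquad\text{for }\xi\in M[F].\tag{3.7}$$

*Thus $-\sigma p$ is a proximal normal to the feasible set at $x$.*

*Proof.* Use Theorem 3.4 with $k=1$. Then apply (3.1) and Taylor's formula to $\bar f_v$ with $v=p-\nabla\bar f(x)$. □

Once the stationary points are known to optimize $f$, finitely many copies control all the others.

**Theorem 3.6.** *Assume that $\nabla\bar f(\bar x)\ne0$, that $\bar x$ is not inner, and that $(\mathrm S_k)$ holds for $k\le n+1$. Then $(\mathrm S_k)$ and $(\mathrm G_k)$ hold for all $k$, with neighborhoods and constants independent of $k$.*

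*Proof.* Theorem 3.4 gives $(\mathrm G_k)$ for $k\le n$. The signs agree because $\bar x$ is not isolated in $M[\bar F]$, by Lemma 2.2(iii). Choose a ball $V$ and a tolerance for the data such that $(\mathrm G_n)$ holds on $V$ and all $n$-fold and $(n+1)$-fold problems have exactly one stationary point in $V$.

Consider a $k$-fold problem within this tolerance, with $k>n$. For each $n$-element set $I\subset\{1,\dots,k\}$, let $x_I$ be the stationary point of the corresponding subproblem. By Carathéodory's theorem for cones and (1.2), a stationary point in $V$ of any larger subproblem equals some $x_{I'}$.

Choose $I$ to maximize $\sigma f(x_I)$. If some $x_{I'}$ is feasible for the constraints in $I$, then

$$0\ge\sigma\big(f(x_{I'})-f(x_I)\big)\ge\gamma\|x_{I'}-x_I\|^2.\tag{3.8}$$

For $j\notin I$, apply this to the stationary point of the subproblem $I\cup\{j\}$. It follows that $x_I\in M[F^j]$. Hence $x_I$ is stationary for the whole problem, and (3.8) shows that it is the only stationary point in $V$. The growth inequality and the convergence $x_I\to\bar x$ are inherited from the $n$-fold problems. □

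## 4. Repeated constraints when the gradient vanishes

In this section we write $\Gamma=\Gamma_{\bar F}$ and $M=M[\bar F]$. For $x\in M$ and $p\in\Gamma(x)$, put

$$f^{x,p}=\bar f+\langle p-\nabla\bar f(x),\cdot\rangle.$$

Then $\nabla f^{x,p}(x)=p$, so $x$ is stationary for $(f^{x,p},\bar F)$.

**Lemma 4.1.** *Let $p\in\Gamma(x)$ and $u\ne0$ satisfy $D^2\bar f(x)u=-p$. If $x+tu\in M$ for a sequence $t\downarrow0$, then $x$ is not strongly stable for $(f^{x,0},\bar F)$.*

*Proof.* We have $\nabla f^{x,tp}(x+tu)=o(t)$. Choose symmetric matrices $Q_t\to0$ with $Q_t(tu)=-\nabla f^{x,tp}(x+tu)$. The objectives $f^{x,tp}+\frac12\langle Q_t(\cdot-x),\cdot-x\rangle$ tend to $f^{x,0}$. Their gradients are $tp$ at $x$ and zero at $x+tu$, so both points are stationary. □

We call $\Theta$ *trivial near* $\bar y$ if $\Theta(y)\subset\{0\}$ for all $y$ in a neighborhood of $\bar y$.

**Theorem 4.2.** *Assume $(\mathrm S_1)$, $(\mathrm S_2)$, and $\nabla\bar f(\bar x)=0$. If $\bar x$ is not inner and $\Theta$ is not trivial near $\bar F(\bar x)$, then $D^2\bar f(\bar x)$ is positive definite or negative definite.*

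*Proof.* By Lemma 2.2(iii), $\bar x$ is not isolated in $M$. For $n=1$, Lemma 4.1 with $p=0$ therefore gives $D^2\bar f(\bar x)\ne0$.

Let $n\ge2$, and suppose that the Hessian is not definite. By Lemma 2.2, applied to $\bar P$ and $\bar P^2$, the hypotheses persist if we replace $\Theta$ by $\operatorname{cl}\Theta$ and add a small quadratic form centered at $\bar x$ to $\bar f$. We may thus assume that $\Theta$ has closed graph and that $D^2\bar f$ is nonsingular and indefinite near $\bar x$. Then $M$ is closed by (1.2), and $\nabla\bar f$ is injective near $\bar x$. All points below lie in a sufficiently small neighborhood of $\bar x$.

By Theorem 2.5, GMFCQ holds there for $(\bar F,\bar F)$. Consequently,

$$\Gamma\text{ has closed graph},\qquad\Gamma(x)\cap(-\Gamma(x))\subset\{0\},\qquad\Gamma(\bar x)\ne\{0\}.\tag{4.1}$$

For the first assertion, GMFCQ bounds $\theta^\nu\in\Theta(\bar F(x^\nu))$ whenever $x^\nu$ and $D\bar F(x^\nu)^t\theta^\nu$ converge. The second is immediate. For the third, nontriviality and closedness give a unit vector in $\Theta(\bar F(\bar x))$, and its image is nonzero by GMFCQ.

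By Lemma 2.2(i), for $x$ near $\bar x$ and small $p\in\Gamma(x)$, the problem $(f^{x,p},\bar F)$ satisfies $(\mathrm S_1)$ and $(\mathrm S_2)$ at $x$.

*Step 1. A point $x\in M$ lies in $\operatorname{bd}M$ if and only if $\Gamma(x)\ne\{0\}$.* Suppose that $\Gamma(x)\ne\{0\}$. By (4.1) and connectedness of the unit sphere, $\Gamma(x)$ has a boundary vector $p$ of length one. For every such $p$, Corollary 3.5 applies to $f^{x,sp}$ with small $s>0$. It gives a sign $\sigma$ and a constant $c$ with

$$\sigma\langle p,\xi-x\rangle\ge-c\|\xi-x\|^2\qquad\text{for }\xi\in M\text{ near }x.\tag{4.2}$$

Hence $x\in\operatorname{bd}M$. In particular, $\bar x\in\operatorname{bd}M$.

Conversely, let $w^\nu\to x$ with $w^\nu\notin M$. The stationary points $x^\nu$ for the objectives $\bar f-\langle\nabla\bar f(w^\nu),\cdot\rangle$ tend to $x$, and

$$0\ne\nabla\bar f(x^\nu)-\nabla\bar f(w^\nu)\in\Gamma(x^\nu).$$

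Normalizing and passing to a subsequence gives a unit vector in $\Gamma(x)$.

*Step 2. There are interior points of $M$ arbitrarily close to $\bar x$.* Otherwise $M\cap U\subset\operatorname{bd}M$ for a small open ball $U$ about $\bar x$. Let $q$ range over a countable dense set of unit vectors, and let $j\in\mathbb N$. By (4.2), the relatively closed sets

$$M_{q,j}=\{x\in M\cap U\mid\langle q,\xi-x\rangle\ge-\tfrac12\|\xi-x\|\text{ for all }\xi\in M\text{ with }\|\xi-x\|<1/j\}$$

cover $M\cap U$. By Baire's theorem, some $M_{q,j}$ contains a neighborhood in $M$ of a point $x$. The twofold problems $(f^{x,0},\bar F,\bar F(\cdot-tq))$ have stationary points $x_t\to x$ as $t\downarrow0$. Then $x_t\in M_{q,j}$ and $x_t-tq\in M$, which gives the contradiction $-t\ge-t/2$.

*Step 3. A boundary point at which $\Gamma$ is a ray.* Take an interior point close to $\bar x$ and the largest closed ball about it contained in $M$. This ball meets $\operatorname{bd}M$ at a point $a$ close to $\bar x$. Let $d$ be its inward unit normal at $a$.

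By (4.2), every unit boundary vector of $\Gamma(a)$ is $d$ or $-d$. Changing the signs of $\bar f$ and $\Theta$ if necessary, we may assume $d\in\Gamma(a)$. Then $-d\notin\Gamma(a)$ by (4.1). The unit sphere with $d$ removed is connected and contains no boundary point of $\Gamma(a)$. Hence

$$\Gamma(a)=\mathbb R_+d.\tag{4.3}$$

*Step 4. The matrix $H=D^2\bar f(a)$ is positive definite on $d^\perp$.* Let $u\perp d$ be a unit vector. For a large constant $c'$ and small $t>0$, the point $a+tu+c't^2d$ lies in the interior ball, whereas $a+tu-c't^2d\notin M$ by (4.2). So there are boundary points $a_t=a+tu+O(t^2)$. By Step 1, choose unit vectors $p_t\in\Gamma(a_t)$. By (4.1) and (4.3), $p_t\to d$.

Fix $s_0>0$ so small that, for $0\le s\le s_0$, the onefold and twofold problems with objective $f^{a,sd}$ lie in the open neighborhoods of Lemma 2.2. Define

$$\beta_t(s)=\langle s(d-p_t)+\nabla\bar f(a_t)-\nabla\bar f(a),\,a_t-a\rangle.$$

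Corollary 3.5 applies to $f^{a,s_0d}$ at $a$, and the interior ball forces $\sigma=1$. Adding the inequalities (3.1) for $f^{a,s_0d}$ and $f^{a_t,s_0p_t}$ gives $\beta_t(s_0)>0$ for small $t$.

Suppose that $\langle Hu,u\rangle<0$. Then $\beta_t(0)=t^2\langle Hu,u\rangle+o(t^2)<0$, so $\beta_t(s_t)=0$ for some $s_t\in(0,s_0)$. Since $\langle d-p_t,a_t-a\rangle=o(t)$, we have $t/s_t\to0$. Lemma 2.3 gives affine maps $\phi_t$ that fix $a_t$ and $a$ and satisfy

$$(D\phi_t)^t(s_tp_t)=\nabla f^{a,s_td}(a_t),\qquad\|D\phi_t-I\|\le\|d-p_t\|+O(t/s_t)\to0.$$

Both $a$ and $a_t$ are then stationary for $(f^{a,s_td},\bar F,\bar F\circ\phi_t)$, contradicting uniqueness.

Thus $H$ is positive semidefinite on $d^\perp$. The same argument, with the same $a,d,a_t,p_t$, applies to $\bar f-\epsilon\|\cdot\|^2$ for small $\epsilon>0$. This proves positive definiteness.

*Step 5. Conclusion.* The vector $u=-H^{-1}d$ is $H$-orthogonal to $d^\perp$, so $u\notin d^\perp$ by Step 4. Since $H$ is indefinite, $\langle d,u\rangle=-\langle Hu,u\rangle>0$. Hence $a+tu\in M$ for small $t>0$. Lemma 4.1 now contradicts the strong stability of $a$ for $(f^{a,0},\bar F)$. □

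We can now state what doubling the constraint forces in general.

**Theorem 4.3.** *Let $\Theta$ satisfy (1.2), and let $\bar x$ be strongly stable for both $\bar P$ and $\bar P^2$. Then at least one of the following holds.*

(i) *The mapping $\Theta$ is trivial near $\bar F(\bar x)$.*

(ii) *The point $\bar x$ is an inner stationary point.*

(iii) *There are $\sigma\in\{-1,1\}$ and $\gamma>0$ with $\sigma(\bar f(\xi)-\bar f(\bar x))\ge\gamma\|\xi-\bar x\|^2$ for all feasible $\xi$ near $\bar x$.*

*Proof.* Suppose that (i) and (ii) fail. Use Corollary 3.5 if $\nabla\bar f(\bar x)\ne0$, and Theorem 4.2 otherwise. □

*Example 4.4.* Neither exception can be dropped, even if $(\mathrm S_k)$ holds for all $k$. For (i), take $\Theta\equiv\{0\}$ and $\bar f(x)=x_1^2-x_2^2$.

For (ii), take $n=m=2$, $\bar F(x)=x$, $\bar f(x)=x_1-x_2$, and

$$\Theta(y)=\{\theta\mid\theta_1\ge0\ge\theta_2,\ \theta_1y_1=\theta_2y_2=0\}\qquad(y\in\mathbb R^2_+),$$

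with empty values elsewhere. Locally, stationarity for a $k$-fold problem is equivalent to $\min_jF^j_1(x)=\min_jF^j_2(x)=0$. This is the fixed point equation of the contraction

$$x\mapsto x-\big(\min_jF_1^j(x),\ \min_jF_2^j(x)\big)^t.$$

So $(\mathrm S_k)$ holds at the origin for all $k$, but the origin is not a local extremum of $\bar f$ on $\mathbb R_+^2$.

## 5. Application to convex abstract constraints

Let $C\subset\mathbb R^m$ be closed and convex, and let $\Theta=-N_C$. The $k$-fold problem is then the first order optimality condition for

$$\min f(x)\quad\text{s.t.}\quad F^j(x)\in C,\quad j=1,\dots,k.$$

In this section $\bar x$ may be inner, and $\nabla\bar f(\bar x)$ may vanish.

**Theorem 5.1.** *Let $\Theta=-N_C$ with $C$ closed and convex, and put $q=\max\{2,n-1\}$.*

(i) *If $(\mathrm S_2)$ holds and $\bar F(\bar x)\in\operatorname{bd}C$, then $\bar x$ is a strict local minimizer.*

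(ii) *If $(\mathrm S_q)$ holds, then $(\mathrm S_k)$ holds for every $k$.*

*Proof.* Since the cones are convex, adding an exact copy of a constraint does not change the stationary set. Hence $(\mathrm S_{k+1})$ implies $(\mathrm S_k)$. Put $\bar y=\bar F(\bar x)$ and $A=D\bar F(\bar x)$. If $\bar y\in\operatorname{int}C$, every $k$-fold problem locally reads $\nabla f(x)=0$, and (ii) is clear. Assume from now on that $\bar y\in\operatorname{bd}C$ and that $(\mathrm S_2)$ holds.

Theorem 2.5, applied to $C\times C$, gives GMFCQ for two copies. By convexity of $\Theta(\bar y)$, it holds for any number of copies. Thus the nonempty compact set

$$Z=\operatorname{conv}\{A^t\theta\mid\theta\in\Theta(\bar y),\ \|\theta\|=1\}$$

does not contain zero. If $\langle\cdot,u\rangle>0$ on $Z$, then $Au$ is interior to the tangent cone of $C$ at $\bar y$, and so

$$\bar F(\bar x+tu)\in\operatorname{int}C\qquad\text{for small }t>0.\tag{5.1}$$

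Choose $w$ with $\langle\cdot,w\rangle\ge2$ on $Z$. Since $N_C$ has closed graph, locally

$$\langle\theta,DF(x)w\rangle\ge\|\theta\|\qquad\text{for }\theta\in\Theta(F(x)).\tag{5.2}$$

(i) Every unit tangent vector $u$ to $M[\bar F]$ at $\bar x$ satisfies $\langle p,u\rangle\ge0$ for all $p\in\Gamma_{\bar F}(\bar x)$. If $\bar x$ is inner, this gives $\langle\nabla\bar f(\bar x),u\rangle>0$, and the assertion follows.

If $\bar x$ is not inner and $\nabla\bar f(\bar x)\ne0$, apply Corollary 3.5. By (5.1) and (5.2), $w$ is a feasible ascent direction, so $\sigma=1$.

In the remaining case, $H=D^2\bar f(\bar x)$ is definite by Theorem 4.2. Suppose that it is negative definite. Let $p$ minimize $-\langle H^{-1}p,p\rangle$ on $Z$, and put $u=-H^{-1}p$. Then $\langle\cdot,u\rangle\ge\langle p,u\rangle>0$ on $Z$. Now (5.1) and Lemma 4.1 contradict $(\mathrm S_1)$. Hence $H$ is positive definite.

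(ii) Choose a small ball $V$ such that $\bar x$ is the only minimizer of $\bar f$ on $M[\bar F]\cap V$. By (5.1), each point $\bar x+tw$ with small fixed $t>0$ is feasible for all sufficiently close data. Therefore, for every $k$, minimizers of $f$ on $M[\mathbf F]\cap V$ exist and tend to $\bar x$ as the data tend to $\bar P^k$. By (5.2), they satisfy Robinson's constraint qualification, so they are stationary [3, section 3.1]. This proves the existence part of $(\mathrm S_k)$.

For $k=q$, uniqueness shows that the stationary point is this minimizer. Step 4 in the proof of Theorem 3.4 then gives $(\mathrm G_q)$ with $\sigma=1$ and some $\gamma>0$. It remains to prove $(\mathrm G_k)$ for $k>q$, since this implies local uniqueness.

Suppose that data arbitrarily close to $\bar P^k$ admit a stationary point $x$ and a feasible point $\xi$, both arbitrarily close to $\bar x$, with

$$f(\xi)-f(x)<\gamma\rho^2,\qquad\rho=\|\xi-x\|>0.$$

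Put $u=(\xi-x)/\rho$. Write $\nabla f(x)=\sum_jp_j$, where $p_j=DF^j(x)^t\theta^j$ and $\theta^j\in\Theta(F^j(x))$. Let $K$ be the closed convex cone generated by the $p_j$. For a fixed constant $L$, Taylor's formula and (5.2) give

$$0\le\langle\theta^j,F^j(\xi)-F^j(x)\rangle\le\rho\langle p_j,u+L\rho w\rangle,\qquad\langle\nabla f(x),u\rangle\le(\gamma+L)\rho.$$

Thus $\langle\cdot,u+L\rho w\rangle\ge0$ on $K$. Consequently, there is a largest $\tau\ge0$ with $\nabla f(x)-\tau u\in K$, and $\tau=O(\rho)$.

By Carathéodory's theorem, $\nabla f(x)-\tau u$ is a positive combination of linearly independent vectors $p_j$. There are at most $n-1$ of them, because this point lies on the boundary of $K$. Hence $x$ is stationary for $f_{-\tau u}$ and $q$ of the constraints. But

$$f_{-\tau u}(\xi)-f_{-\tau u}(x)=f(\xi)-f(x)-\tau\rho<\gamma\rho^2,$$

which contradicts $(\mathrm G_q)$. □

One copy is not enough in any dimension, as $C=\{0\}$ and $\bar F(x)=x$ show. The next example proves that $q$ cannot be lowered for $n\ge3$ either.

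*Example 5.2.* Let $\ell=n-1\ge2$. Choose disjoint open sets $T_1,\dots,T_\ell\subset(0,1)$, each accumulating at zero. Define $g_i\in\mathcal C^{1,1}(\mathbb R)$ by

$$g_i(0)=g_i'(0)=0,\qquad g_i''=1-\mathbf 1_{T_i}\quad\text{almost everywhere}.$$

Each $g_i$ is convex and is affine on the components of $T_i$. For $i\ne i'$, we have $(g_i+g_{i'})''\ge1$ almost everywhere. Put

$$C=\{y\in\mathbb R^n\mid y_i\ge g_i(y_n),\ i\le\ell\},\qquad\bar F(x)=x,\qquad\bar f(x)=\sum_{i\le\ell}x_i.$$

The origin is a strict minimizer and is not inner. We claim that $(\mathrm S_k)$ holds there exactly for $k<\ell$.

For $k=\ell$, choose small $t_j\in T_j$. Let $F^j(x)=x+c^j$, where

$$c^j_n=t_j,\qquad c^j_j=g_j(t_j),\qquad c^j_i=g_i(t_j)+t_j\quad(i\le\ell,\ i\ne j).$$

Near the origin, the feasible set is given by $x_j\ge g_j'(t_j)x_n$ for $j\le\ell$. The objective $\sum_j(x_j-g_j'(t_j)x_n)$ has a whole segment of stationary points. Thus $(\mathrm S_k)$ fails for $k\ge\ell$.

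For $k<\ell$, existence follows as in the proof of Theorem 5.1(ii), since (5.1) and (5.2) hold with the direction $w=(2,\dots,2,0)^t$. Suppose that a sequence of problems tending to $\bar P^k$ has distinct stationary points $x,x'\to0$. Put $u=x'-x$, $y^j=F^j(x)$, and $z^j=F^j(x')$. The multipliers at both points are bounded by (5.2). With $e_i$ denoting the coordinate vectors, those at $x$ have the form

$$\theta^j=\sum_{i\le\ell}\mu_{ij}\big(e_i-g_i'(y_n^j)e_n\big),\qquad\mu_{ij}\ge0,\qquad\sum_j\mu_{ij}\to1,$$

where $\mu_{ij}>0$ only if $y^j_i=g_i(y^j_n)$.

The Hessians of the data tend to zero, so

$$f(x')-f(x)=\sum_j\langle\theta^j,z^j-y^j\rangle+o(\|u\|^2).$$

Add the corresponding identity at $x'$. All the scalar products are nonnegative, so each is $o(\|u\|^2)$. Moreover, $\langle\theta^j,z^j-y^j\rangle=\sum_i\mu_{ij}\Delta_{ij}$, where, for $\mu_{ij}>0$,

$$\begin{aligned}\Delta_{ij}&:=z_i^j-y_i^j-g_i'(y_n^j)(z_n^j-y_n^j)\\&\ \ge g_i(z_n^j)-g_i(y_n^j)-g_i'(y_n^j)(z_n^j-y_n^j)\ge0.\end{aligned}$$

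For each $i$, choose $j(i)$ with $\mu_{ij(i)}\ge1/(2k)$. Then $\Delta_{ij(i)}=o(\|u\|^2)$. Since $z^j-y^j=u+o(\|u\|)$ and $g_i'(y^j_n)\to0$, we get $u_i=o(\|u\|)$ for $i\le\ell$.

Because $k<\ell$, two indices $i\ne i'$ have the same $j=j(i)=j(i')$. Strong convexity of $g_i+g_{i'}$ gives

$$\tfrac12(z^j_n-y^j_n)^2\le\Delta_{ij}+\Delta_{i'j}=o(\|u\|^2).$$

Thus also $u_n=o(\|u\|)$, a contradiction.

*Remark 5.3.* For $n=3$, Example 5.2 satisfies $(\mathrm S_1)$ and $(\mathrm G_1)$ but not $(\mathrm S_2)$. So the weak axiom in Theorem 3.4 cannot be replaced by $(\mathrm S_{k+1})$ without losing the equivalence. The example also shows that the smallest number that can replace $n+1$ in Theorem 3.6 is at least $n-1$. Its exact value for general $\Theta$ is not determined here.
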